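# A Short Proof of the GPN-UCB Regret Bounds for Noise-Free Cascaded Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of an $m$-layer network of RKHS functions when each query reveals the exact output of every layer. Li and Scarlett (2024) bounded the cumulative regret of their algorithm GPN-UCB by separate arguments for chains, multi-output chains, and feed-forward networks. We derive all three bounds, for the same algorithm and under the same assumptions, from one short induction. The proof is self-contained, and uses an orthogonal projection and the triangle inequality. It also replaces the factors $2^{m+1}$ and $5^m$ in the original bounds by $2\min\{m,L/(L-1)\}$, where $L>1$ is the Lipschitz constant. A complementary lower bound for the Matérn kernel shows that the remaining dependence on the depth is necessary.

## 1 Introduction

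Kernelized bandits model the optimization of an expensive function that has bounded norm in a reproducing kernel Hilbert space (RKHS). In multi-stage processes and simulations, the objective is often a composition of several such functions, and the intermediate outputs can be observed. This is known as the grey-box setting.

The basic difficulty in this setting is that the input to each later layer is uncertain when the query is chosen, while the query only gives information at the true input. The GPN-UCB algorithm of Li and Scarlett (2024) overcomes this by combining Gaussian process (GP) confidence bounds with Lipschitz continuity. In this work, we simplify the proof of their main result, the cumulative regret guarantee for GPN-UCB (their Theorems 1–3).

### 1.1 Related Work

For a single function of norm at most $B$, the noise-free version of GP-UCB (Srinivas et al., 2010; Lyu et al., 2019) has cumulative regret at most $2B\Sigma_T$. Here $\Sigma_T$ is the largest possible sum of posterior standard deviations along $T$ queries. Vakili (2022) conjectured its growth rate for the Matérn kernel, and Iwazaki (2025) established that rate up to logarithmic factors. Estimates of Vazquez and Petit (2026) remove these factors, as noted by Liu (2027).

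For function networks, Astudillo and Frazier (2021) proved the consistency of an expected improvement method. Kusakawa et al. (2022) and Sussex et al. (2023) obtained regret bounds involving a Lipschitz constant of the posterior standard deviation. Xu et al. (2023) avoid that constant in a model where the constituent functions can be queried separately.

The closest work is Li and Scarlett (2024), which contains the only earlier proof of the GPN-UCB bounds that we know of. The algorithm is theirs, as is the idea of arguing layer by layer while evaluating its Lipschitz envelopes at the true intermediate values. Two further ingredients of our proof are standard:

- Measuring errors from the true trajectory by a linear recursion appears, for example, in Curi et al. (2020), Kusakawa et al. (2022), and Xu et al. (2023).
- Our Lemma 1 is the classical power function bound. For matrix-valued kernels, see Wittwar et al. (2018, Corollary 2.11).

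What we add is an induction hypothesis that treats all structures and all layers alike.

### 1.2 Contributions

- We show that each confidence region of GPN-UCB contains the true intermediate value and lies in an explicit ball centered at that value. This one statement replaces three diameter recursions and the accompanying arguments for the output layer. **Appendices A and B contain the entire proof.**
- The resulting bounds are smaller than the original ones by factors exponential in $m$ (Table 1).
- Independently of the main proof, we give a short lower bound showing that no further exponential factor can be removed.

| Structure | Li and Scarlett (2024) | Theorem 1 |
|---|---|---|
| Chain | $2^{m+1}BL^{m-1}\Sigma_T$ | $2KBL^{m-1}\Sigma_T$ |
| Multi-output chain | $5^{m}BL^{m-1}\Sigma_T$ | $2KBL^{m-1}\Sigma_T$ |
| Feed-forward network | $2^{m+1}\sqrt{D_{2,m}}\,BL^{m-1}\Sigma_T$ | $2K\sqrt{D_{2,m}}\,BL^{m-1}\Sigma_T$ |

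*Table 1: Cumulative regret bounds for GPN-UCB. Here $K=\min\{m,L/(L-1)\}$, and $D_{2,m}$ is the product of the intermediate dimensions.*

## 2 Problem Setup

Let $\mathcal X=[0,1]^d$ and $g=f^{(m)}\circ\cdots\circ f^{(1)}$. An input $x\in\mathcal X$ determines the trajectory
$$x^{(1)}=x,\qquad x^{(i+1)}=f^{(i)}(x^{(i)})\quad(i\in[m]),\qquad g(x)=x^{(m+1)},$$
where $x^{(i)}\in\mathbb R^{d_i}$, $d_1=d$, and $d_{m+1}=1$. Write $\mathcal X^{(i)}=\{x^{(i)}:x\in\mathcal X\}$. The layer $f^{(i)}$ is defined on a set $\mathcal Z^{(i)}$ with $\mathcal X^{(i)}\subseteq\mathcal Z^{(i)}\subseteq\mathbb R^{d_i}$, and the assumptions below hold on that set. Both extreme choices of $\mathcal Z^{(i)}$ are allowed.

In round $t$, the learner chooses $x_t$ and observes its whole trajectory. With $x^*$ a maximizer of $g$, the cumulative regret is $R_T=\sum_{t=1}^T r_t$, where $r_t=g(x^*)-g(x_t)$. If the learner finally reports a point $x_T^*$, its simple regret is $r_T^*=g(x^*)-g(x_T^*)$.

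### 2.1 Surrogate GP Model

Let $\Gamma$ be a kernel with values in $\mathbb R^{n\times n}$. Its RKHS $\mathcal H_\Gamma$ has the reproducing property $\langle f,\Gamma(\cdot,z)v\rangle_\Gamma=f(z)^\top v$, and $\mathcal H_\Gamma(B)$ denotes the ball $\{f:\|f\|_\Gamma\le B\}$. A scalar kernel $k$ is the case $n=1$.

Given inputs $z_1,\dots,z_t$, form the block matrix $G_t=[\Gamma(z_r,z_s)]_{r,s\le t}$ and the block columns $G_t(z)=[\Gamma(z_s,z)]_{s\le t}$ and $Y_t=[f(z_s)]_{s\le t}$. The posterior mean and covariance are
$$\mu_t(z)=G_t(z)^\top G_t^\dagger Y_t,\qquad \Gamma_t(z,z)=\Gamma(z,z)-G_t(z)^\top G_t^\dagger G_t(z),\tag{1}$$
with $\mu_0=0$ and $\Gamma_0=\Gamma$. The pseudoinverse $G_t^\dagger$ equals the inverse when that exists, and also allows repeated inputs. We set $\sigma_t(z)=\|\Gamma_t(z,z)\|_2^{1/2}$, using the spectral norm. For $n=1$, this is the posterior standard deviation.

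**Lemma 1.** *If $f\in\mathcal H_\Gamma(B)$, then $\|f(z)-\mu_t(z)\|_2\le B\sigma_t(z)$ for every $t\ge0$ and every $z$ in the domain.*

See Appendix A for the proof.

### 2.2 Network Structures

Fix $B>0$ and $L>1$, and let $\mathcal F(L)$ be the class of functions that are $L$-Lipschitz in the Euclidean norm. The structures are as follows:

- **Multi-output chain:** each $f^{(i)}$ belongs to $\mathcal H_\Gamma(B)\cap\mathcal F(L)$, for a matrix-valued kernel of the appropriate size.
- **Feed-forward network:** each coordinate of each $f^{(i)}$ belongs to $\mathcal H_k(B)\cap\mathcal F(L)$, for a scalar kernel $k$.
- **Chain:** a feed-forward network with $d_2=\cdots=d_m=1$.

Let $\mu_t^{(i)}$ and $\sigma_t^{(i)}$ be computed from the data $\{(x_s^{(i)},x_s^{(i+1)})\}_{s\le t}$. For feed-forward networks, (1) is applied to each coordinate, giving $\mu_t^{(i)}=(\mu_t^{(i,j)})_j$. The coordinates share one standard deviation $\sigma_t^{(i)}$, because it depends only on the inputs. Define
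$$\Sigma_T=\max_{i\in[m]}\ \sup_{z_1,\dots,z_T\in\mathcal X^{(i)}}\ \sum_{t=1}^T\sigma^{(i)}_{t-1}(z_t),\tag{2}$$
where $\sigma_{t-1}^{(i)}$ in this formula is computed from $z_1,\dots,z_{t-1}$. For multi-output chains, Li and Scarlett denote this quantity by $\Sigma_T^\Gamma$.

To treat the structures together, we write
$$(\|\cdot\|,\kappa_i)=\begin{cases}(\|\cdot\|_2,\ 1)&\text{for multi-output chains},\\ (\|\cdot\|_\infty,\ \sqrt{d_i})&\text{for feed-forward networks and chains},\end{cases}$$
so that $\|v\|_2\le\kappa_i\|v\|$ on $\mathbb R^{d_i}$. Let $\mathbb B(v,\rho)=\{w:\|w-v\|\le\rho\}$. Lemma 1 and the Lipschitz assumption, applied coordinatewise in the second case, give
$$\|f^{(i)}(z)-\mu_t^{(i)}(z)\|\le B\sigma_t^{(i)}(z),\qquad \|f^{(i)}(z)-f^{(i)}(z')\|\le L\|z-z'\|_2\tag{3}$$
for all $z,z'\in\mathcal Z^{(i)}$.

## 3 GPN-UCB Algorithm and Regret Bounds

For each candidate $x$, GPN-UCB builds a confidence region $\Delta_t^{(i)}(x)$ for $x^{(i)}$, starting from $\Delta_t^{(1)}(x)=\{x\}$. Put
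$$b_t^{(i)}(z,z')=B\sigma_t^{(i)}(z')+L\|z-z'\|_2 .$$
In the next two formulas, $z$ ranges over $\Delta_t^{(i)}(x)$ and $z'$ ranges over $\mathcal Z^{(i)}$. For multi-output chains,
$$\Delta_t^{(i+1)}(x)=\bigcup_{z}\bigcap_{z'}\ \mathbb B\big(\mu_t^{(i)}(z'),\,b_t^{(i)}(z,z')\big).\tag{4}$$
For feed-forward networks and chains,
$$\Delta_t^{(i+1)}(x)=\prod_{j=1}^{d_{i+1}}\Big[\inf_z\sup_{z'}\big(\mu_t^{(i,j)}(z')-b_t^{(i)}(z,z')\big),\ \sup_z\inf_{z'}\big(\mu_t^{(i,j)}(z')+b_t^{(i)}(z,z')\big)\Big].\tag{5}$$
We apply these formulas for all $i\in[m]$, and set $\mathrm{UCB}_t(x)=\sup\Delta_t^{(m+1)}(x)$.

> **Algorithm 1** (GPN-UCB; Li and Scarlett, 2024). For $t=1,\dots,T$, query any $x_t\in\arg\max_{x\in\mathcal X}\mathrm{UCB}_{t-1}(x)$, and add its trajectory to the data.

These are the original regions and scores with the auxiliary definitions expanded. The inner supremum and infimum in (5) are the envelopes $\overline{\mathrm{LCB}}$ and $\overline{\mathrm{UCB}}$ of Li and Scarlett, and the intersection in (4) is their $\overline{\mathcal C}{}_t^{(i)}(z)$. (Their displayed definition of $\mathcal C_t^{(i)}(z')$ has a misprint, evaluating the covariance at $z$. We use $z'$, as their proof does.) As in their work, the maximum in Algorithm 1 is assumed to be attained.

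**Theorem 1 (GPN-UCB for all three structures).** *In the setting of Section 2, let*
$$A=\prod_{i=2}^m(\kappa_iL)=\begin{cases}L^{m-1}&\text{for chains and multi-output chains},\\ \sqrt{D_{2,m}}\,L^{m-1}&\text{for feed-forward networks},\end{cases}$$
*where $D_{2,m}=\prod_{i=2}^m d_i$. For any kernels and any $T\ge1$, Algorithm 1 satisfies*
$$R_T\le 2\min\Big\{m,\frac{L}{L-1}\Big\}\,BA\,\Sigma_T .$$

Since $2m\le2^{m+1}$ and $2m\le5^m$, this implies Theorems 1–3 of Li and Scarlett (2024), including their constants.

The proof, in Appendix B, consists of two substitutions in (4) and (5). Keeping only $z=x^{(i)}$ shrinks the region, and what remains still contains $x^{(i+1)}$. Keeping only $z'=x^{(i)}$ enlarges the region, and the result still lies in a small ball around $x^{(i+1)}$.

## 4 Algorithm-Independent Lower Bounds

The next result shows that the factor $A$ is needed. It is not used in the proof of Theorem 1. Write $d_{\max}=\max_i d_i$, and take $\mathcal Z^{(i)}=\mathbb R^{d_i}$.

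**Theorem 2 (Lower bounds).** *Let $k$ be a Matérn kernel with smoothness $\nu\ge1$, and let $\Gamma=kI$. There are constants $C=C(k,d_{\max})$ and $c_0=c_0(\nu,d)>0$ such that the following holds whenever $B\ge CL$. For each structure, each $T\ge1$, and each possibly randomized algorithm, some network with the prescribed dimensions satisfies*
$$\min\Big\{\mathbb E[r_T^*],\ \frac{\mathbb E[R_T]}{T}\Big\}\ \ge\ \frac34\min\big\{1,\ c_0LA\,T^{-\nu/d}\big\}.$$

The proof is in Appendix C. We hide a bump in the first layer, following Bull (2011), and amplify it in the later layers, following Li and Scarlett (2024). Our amplifying layers are exactly linear on the relevant segment, and they use every coordinate. For $L=\Theta(B)$, this replaces the factor $B(cL)^{m-1}$ in their lower bounds, where $c<1$, by $BA$.

## 5 Comparison of Bounds

**Earlier upper bounds.** Li and Scarlett track the diameter $\delta_i$ of the $i$-th region. This requires selecting two extremal points and relating each of them to the true value, at a cost of up to a full diameter each time. With $\sigma_i$ the standard deviation at the true input, their recursions are
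$$\delta_{i+1}\le2B\sigma_i+2L\delta_i,\qquad \delta_{i+1}\le4B\sigma_i+5L\delta_i,\qquad \delta_{i+1}\le\sqrt{d_{i+1}}\,(2B\sigma_i+2L\delta_i)$$
for chains, multi-output chains, and feed-forward networks, respectively. The output layer is then handled using a lower confidence bound for $g$.

Tracking the radius about the true value needs neither extremal points nor a separate last step, and the coefficients $2L$ and $5L$ become $L$. In addition, they obtain the vector-valued confidence bound as a limit of a concentration inequality for noisy observations (Chowdhury and Gopalan, 2021). The projection argument in Appendix A involves no probability.

**Lower bounds.** For a Matérn kernel on a fixed cube in $\mathbb R^n$, the $j$-th largest of the values $\sigma_{t-1}(z_t)$ is $O(j^{-\nu/n})$, uniformly over input sequences (Vazquez and Petit, 2026; see Liu, 2027, Section 1).

Fix $k$, $L>1$, $B\ge CL$, and $d=d_{\max}>\nu\ge1$, with $\Gamma=kI$. Since $k(z,z)=1$, we have $\mathcal X^{(i)}\subseteq[-B,B]^{d_i}$ for $i\ge2$, and hence $\Sigma_T=O(T^{1-\nu/d})$. For $T\ge(LA)^{d/\nu}$, Theorems 1 and 2 then show that the minimax cumulative regret is $\Theta(AT^{1-\nu/d})$, and that GPN-UCB attains this order. The implied constants depend on the fixed parameters, but not on $m$ or $T$.

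## 6 Conclusion

We have proved the three GPN-UCB regret bounds by one induction around the true trajectory. The same argument removes their extra exponential factors, and gives the optimal dependence on depth in the Matérn regime of Section 5. We have not revisited the non-adaptive sampling method of Li and Scarlett, or considered noisy observations.

# Appendix

## A Confidence Region for a Single Layer (Proof of Lemma 1)

Let $E_z:\mathcal H_\Gamma\to\mathbb R^n$ be evaluation at $z$. The reproducing property says that $E_z^*v=\Gamma(\cdot,z)v$, so $E_zE_{z'}^*=\Gamma(z,z')$. Stack $E_{z_1},\dots,E_{z_t}$ into an operator $S$. Then $G_t=SS^*$, $G_t(z)=SE_z^*$, and $Y_t=Sf$.

The operator $Q=I-S^*(SS^*)^\dagger S$ is the orthogonal projection onto $\ker S$, with $Q=I$ when $t=0$. In this notation, (1) reads
$$f(z)-\mu_t(z)=E_zQf,\qquad \Gamma_t(z,z)=E_zQE_z^*=(E_zQ)(E_zQ)^*.$$
By the second identity, $E_zQ$ has operator norm $\sigma_t(z)$. The first then gives $\|f(z)-\mu_t(z)\|_2\le B\sigma_t(z)$. ∎

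## B Analysis of GPN-UCB (Proof of Theorem 1)

**Lemma 2.** *Fix $t\ge0$ and $x\in\mathcal X$. Define $\rho_1=0$ and $\rho_{i+1}=2B\sigma_t^{(i)}(x^{(i)})+\kappa_iL\rho_i$. Then, for every $i\in[m+1]$,*
$$x^{(i)}\in\Delta_t^{(i)}(x)\subseteq\mathbb B(x^{(i)},\rho_i).$$

*Proof.* The case $i=1$ holds by definition. Assume the claim for some $i\le m$. Write $a=x^{(i)}$, and drop the indices $i$ and $t$ from $f,\mu,\sigma,b$. The point $a$ belongs to both $\Delta_t^{(i)}(x)$ and $\mathcal Z^{(i)}$, so it is an allowed value of both $z$ and $z'$ in (4) and (5).

*Take $z=a$.* Discarding the other values of $z$ can only shrink the region. In both (4) and (5), it leaves $\bigcap_{z'}\mathbb B(\mu(z'),b(a,z'))$. This set contains $x^{(i+1)}=f(a)$, since (3) gives, for every $z'$,
$$\|f(a)-\mu(z')\|\le\|f(z')-\mu(z')\|+\|f(a)-f(z')\|\le b(a,z').$$

*Take $z'=a$.* Discarding the other values of $z'$ can only enlarge the region. By the induction hypothesis, every $z\in\Delta_t^{(i)}(x)$ satisfies $\|z-a\|_2\le\kappa_i\rho_i$, and so $b(z,a)\le B\sigma(a)+\kappa_iL\rho_i$. Therefore
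$$\Delta_t^{(i+1)}(x)\subseteq\mathbb B\big(\mu(a),\,B\sigma(a)+\kappa_iL\rho_i\big)\subseteq\mathbb B\big(f(a),\rho_{i+1}\big),$$
where the last inclusion uses $\|f(a)-\mu(a)\|\le B\sigma(a)$. ∎

*Proof of Theorem 1.* In round $t$, we have
$$r_t\le\mathrm{UCB}_{t-1}(x_t)-g(x_t)\le2B\sum_{i=1}^m\Big(\prod_{s=i+1}^m\kappa_sL\Big)\sigma_{t-1}^{(i)}(x_t^{(i)})\le2BA\sum_{i=1}^mL^{1-i}\sigma_{t-1}^{(i)}(x_t^{(i)}),$$
where:

- the first step uses $g(x^*)\le\mathrm{UCB}_{t-1}(x^*)\le\mathrm{UCB}_{t-1}(x_t)$, by the membership in Lemma 2 and the choice of $x_t$;
- the second step is the inclusion in Lemma 2 at $x=x_t$ and $i=m+1$, with the recursion for $\rho_{m+1}$ expanded;
- the third step uses the definition of $A$ and $\kappa_s\ge1$.

Now sum over $t$. For each $i$, definition (2) gives $\sum_t\sigma_{t-1}^{(i)}(x_t^{(i)})\le\Sigma_T$. The theorem follows because $\sum_{i=1}^mL^{1-i}\le\min\{m,L/(L-1)\}$. ∎

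## C Lower Bounds on Regret (Proof of Theorem 2)

The Matérn RKHS on $\mathbb R^n$ consists of the continuous square-integrable functions for which
$$\|\phi\|_k^2=c_n\int|\widehat\phi(\omega)|^2\,(\lambda+\|\omega\|_2^2)^{\nu+n/2}\,d\omega$$
is finite, where $c_n,\lambda>0$ depend on the kernel (Wendland, 2004, Theorem 10.12). Hence it contains all smooth compactly supported functions, and its norm is translation invariant. A change of variables gives $\|\phi(N\,\cdot)\|_k\le N^\nu\|\phi\|_k$ for $N\ge1$. For $\Gamma=kI$, the squared norm of a vector-valued function is the sum of the squared norms of its coordinates.

### C.1 Hard Functions

**First layer.** Fix a smooth $1$-Lipschitz function $h\ge0$ with compact support in $(0,1)^d$ and maximum $h_0>0$. Set
$$N=\lceil(4T+4)^{1/d}\rceil,\qquad H=\min\{1,h_0LAN^{-\nu}\}.$$
For $j\in\{0,\dots,N-1\}^d$, define
$$\phi_1(x)=\frac{H}{h_0LA}\,h(Nx-j).$$
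This function vanishes outside the open cell $(j+(0,1)^d)/N$. Its prefactor is at most $N^{-\nu}\le N^{-1}$, so it is $1$-Lipschitz and $\|\phi_1\|_k\le\|h\|_k$.

**Later layers.** Fix a smooth $1$-Lipschitz function $\psi$ with compact support in $(-1,\infty)$ such that $\psi(s)=s$ on $[0,1]$. To obtain one, interpolate linearly between $(-\frac12,0)$, $(-\frac14,-\frac14)$, $(2,2)$, and $(4,0)$, extend by zero, and convolve with an even mollifier supported in $[-\frac18,\frac18]$.

Let $u_i=(1,\dots,1)/\sqrt{d_i}\in\mathbb R^{d_i}$, and define
$$\phi_i(z)=\psi(\|z+u_i\|_2-1)\qquad(2\le i\le m).$$
This function is $1$-Lipschitz and compactly supported. It is smooth because it vanishes near $-u_i$. Moreover, $\phi_i(su_i)=s$ for $s\in[0,1]$.

**The network.** The norms $\|\phi_1\|_k,\dots,\|\phi_m\|_k$ are bounded by a constant $C=C(k,d_{\max})$. Set
$$f^{(i)}(z)=L\kappa_{i+1}\,\phi_i(z)\,u_{i+1}\qquad(i\in[m]).$$
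In a multi-output chain, this is $L\phi_i$ times a unit vector. In a feed-forward network or chain, each coordinate equals $L\phi_i$. Thus the assumptions of Section 2.2 hold when $B\ge CL$.

For $2\le i\le m+1$, let $s_i=\phi_1(x)\prod_{r=2}^i(\kappa_rL)$. Since $\kappa_{m+1}=1$,
$$0\le s_2\le\cdots\le s_{m+1}=LA\,\phi_1(x)\le H\le1 .$$
Induction now gives $x^{(i)}=s_iu_i$. Hence $g=LA\,\phi_1$ has maximum $H$, and a query outside cell $j$ returns zero at every layer.

### C.2 Bounding the Regret

Fix the algorithm's internal randomness, and run it with all observations equal to zero. Its $T$ queries and its reported point meet at most $T+1$ of the $N^d\ge4(T+1)$ disjoint cells.

Draw $j$ uniformly and independently. With probability at least $3/4$, none of these points lies in cell $j$. On this event, the run on the network indexed by $j$ coincides with the all-zero run, so $r_T^*=H$ and $R_T=TH$.

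By averaging, there is a fixed $j$ for which this event has probability at least $3/4$ over the algorithm's randomness. Regret is nonnegative, so for this $j$ both $\mathbb E[r_T^*]$ and $\mathbb E[R_T]/T$ are at least $3H/4$. Finally, $N\le2(8T)^{1/d}$, which proves the theorem with $c_0=h_0\,2^{-\nu}8^{-\nu/d}$. ∎
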